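# Neural Operators Beyond Compact Sets: Best Uniform Error and Sharp Channel Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal approximation theorem for neural operators concerns continuous operators on compact sets of inputs. We remove both hypotheses. For an arbitrary map on a bounded set of inputs, subject to an integrability condition, we determine the best uniform error of neural operators up to a factor of two. The error is governed by an oscillation of the target, and the relevant oscillation depends on where the architecture has pointwise terms. This identifies three strictly increasing classes of approximable operators and contains universal approximation on compact sets as a special case. For inputs with values in $[0,1]^k$, we prove that $N$ channels give the error $N^{-1/k}$ for targets that are Lipschitz in the appropriate sense. The rate is sharp, whatever the depth and the size of the kernels. We also show that neural operators attain exactly the best error of all continuous models based on random point samples. As an application, every neural operator has relative error above $7\%$ on some two-phase coefficient of the two-dimensional Darcy problem.

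## 1. Introduction

A surrogate for a solution operator should be accurate on every admissible input. The basic guarantee of this kind is Theorem 11 of Kovachki et al. (2023). It states that neural operators approximate any continuous map between standard function spaces, uniformly on any compact set.

Compactness rules out arbitrarily fine oscillations, so it fails for natural sets such as $\{a: 3\le a\le 12\}$. Moreover, the theorem is proved for a reduced architecture with no lifting, projection or local linear terms. Its authors observe that these terms help in practice and ask for an approximation theory that accounts for them. We show that the two issues are linked: the local terms enlarge the class of approximable operators once compactness is dropped.

### 1.1 Our Approach

**Best Uniform Error.** To each of three architectures we attach a number $\omega_i(\mathcal G^\dagger)$, defined without reference to networks. Theorem 3 shows that the best uniform error $E_i$ satisfies
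$$\tfrac12\,\omega_i(\mathcal G^\dagger)\le E_i(\mathcal G^\dagger)\le\omega_i(\mathcal G^\dagger).$$
No continuity of $\mathcal G^\dagger$ is assumed, and one hidden layer achieves the upper bound. Table 1 summarizes the resulting characterization.

| Architecture | Inputs compared | Outputs compared | 1D Darcy, $a\mapsto u$ | 1D Darcy, $a\mapsto u'$ | 2D Darcy |
|---|---|---|---|---|---|
| Integral layers only | weakly | in norm | ✗ | ✗ | ✗ |
| Local terms before the last layer | after a small transport | in norm | ✓ | ✗ | ✗ |
| Full architecture | after a small transport | after the same transport | ✓ | ✓ | ✗ |

*Table 1: The uniform continuity that characterizes each architecture, and approximability on $\{3\le a\le12\}$.*

**Channels.** On a compact set a single hidden channel is enough. On a bounded set the number of channels limits the accuracy, and Theorem 5 gives the sharp rate.

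**Discretization.** Theorem 6 shows that $E_2$ equals the minimax error over all continuous models that read the input at the query point and at finitely many independent random points. The obstructions we find are therefore shared by all such models.

### 1.2 Background and Context

Operator approximation on compact sets goes back to Chen and Chen (1995). Guss and Salakhutdinov (2019) showed that two scalar integral layers suffice for spaces of continuous functions. Lanthaler, Li and Stuart (2023) showed that one hidden layer with a spatial average suffices for $C^m$ and Sobolev spaces.

We view a function through the distribution of $(x,a(x))$, as in the theory of Young measures. Furuya et al. (2026) and Mis et al. (2026) use this viewpoint in operator learning. Section 6 compares our results with these works and credits the ideas used in the proofs.

## 2. Learning Operators

In subsection 2.1 we fix the spaces. In subsection 2.2 we define the quantities that govern the error.

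### 2.1 Problem Setting

Let $D\subset\mathbb R^d$ and $D'\subset\mathbb R^{d'}$ be bounded Lipschitz domains. We normalize Lebesgue measure on $D$ to have mass one, and write $|\cdot|$ for the maximum norm on Euclidean spaces. The input set $K$ is a nonempty bounded subset of $L^1(D;\mathbb R^k)$. The output space $\mathcal U$ is
$$W^{m,q}(D')\quad\text{or}\quad C^m(\bar D'),\qquad m\in\mathbb N_0,\quad 1\le q<\infty,$$
where $W^{0,q}=L^q$. In each case $C^m(\bar D')$ embeds continuously in $\mathcal U$, and restrictions of functions in $C^\infty(\mathbb R^{d'})$ are dense. The target $\mathcal G^\dagger:K\to\mathcal U$ is an arbitrary map.

### 2.2 Oscillation

A *coupling* is a probability measure on $D\times D$ whose two marginals are Lebesgue measure.

**Definition 1.** Let $a,a'\in K$, let $\pi$ be a coupling, and let $h,\delta>0$. The triple $(a,a',\pi)$ is *$(h,\delta)$-close* if
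$$\pi\{(x,y): |x-y|>\delta\ \text{ or }\ |a(x)-a'(y)|>h\}\le\delta .$$

**Definition 2.** For $\mathcal G:K\to\mathcal U$, let
$$\omega_0(\mathcal G)=\inf_{F,\delta}\ \sup\{\|\mathcal G(a)-\mathcal G(a')\|_{\mathcal U}: a,a'\in K,\ |F(a)-F(a')|\le\delta\}.$$
Here $\delta>0$ and $F(a)=\int_D fa\,dx$, with $f\in C(\bar D;\mathbb R^{J\times k})$ and $J\in\mathbb N$. With suprema over all $(h,\delta)$-close triples, let
$$\omega_1(\mathcal G;h,\delta)=\sup\|\mathcal G(a)-\mathcal G(a')\|_{\mathcal U},$$
and, when $\mathcal U=L^q(D)$,
$$\omega_2(\mathcal G;h,\delta)=\sup\Big(\int|\mathcal G(a)(x)-\mathcal G(a')(y)|^q\,d\pi(x,y)\Big)^{1/q}.$$
Both are nondecreasing in $h$ and $\delta$. For $i=1,2$ put
$$\omega_i(\mathcal G;h)=\inf_{\delta>0}\omega_i(\mathcal G;h,\delta),\qquad\omega_i(\mathcal G)=\inf_{h>0}\omega_i(\mathcal G;h).$$

For example, let $\zeta:D\to D$ preserve measure and move points by at most $\delta$. If $a$ and $a\circ\zeta$ lie in $K$, they are $(h,\delta)$-close under the law of $(\zeta(y),y)$. Thus $\omega_1=0$ forces $\mathcal G(a\circ\zeta)\approx\mathcal G(a)$, whereas $\omega_2=0$ forces $\mathcal G(a\circ\zeta)\approx\mathcal G(a)\circ\zeta$.

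## 3. Neural Operators

Fix non-polynomial activations $\sigma_1,\sigma_2\in C(\mathbb R)$ and $\sigma_3\in C^m(\mathbb R)$. A *$\sigma$-network* is a finite composition of affine maps and componentwise applications of $\sigma$. We use the following result.

**Density of networks** (Pinkus, 1999, Theorems 3.1 and 4.1). *If $\sigma\in C^m(\mathbb R)$ is not a polynomial, then $\sigma$-networks with one hidden layer approximate any function in $C^m(\mathbb R^n)$, together with its derivatives of order at most $m$, uniformly on compact sets.*

A neural operator is a map $\mathcal G(a)=\mathcal Q(v_T)$, where $v_0=\mathcal P(a)$ and
$$v_{t+1}(x)=\tau_t\Big(W_tv_t(x)+\int_D\kappa_t(x,y)v_t(y)\,dy+b_t(x)\Big),\qquad 0\le t<T. \tag{1}$$
The maps $\mathcal P,\mathcal Q$ are $\sigma_1$-networks acting pointwise, the $W_t$ are matrices, and each $\tau_t$ is $\sigma_1$ or the identity. The last kernel is a $\sigma_3$-network. The other kernels and the biases are $\sigma_2$-networks. If $v_t$ takes values in $\mathbb R^{d_t}$, the *number of channels* is $d_0+\dots+d_T$.

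We consider three classes.

- $\mathsf C_2$ consists of all operators (1). It is used when $\mathcal U=L^q(D)$.
- $\mathsf C_1$ consists of those with $\mathcal Q=\mathrm{id}$ and last layer $v_T(x)=\int_D\kappa_{T-1}(x,y)v_{T-1}(y)\,dy$, $x\in D'$. It is used for every $\mathcal U$.
- $\mathsf C_0$ consists of the members of $\mathsf C_1$ with $\mathcal P=\mathrm{id}$ and all $W_t=0$. This is the reduced architecture of Kovachki et al. (2023).

The best uniform error is
$$E_i(\mathcal G^\dagger)=\inf_{\mathcal G\in\mathsf C_i}\ \sup_{a\in K}\|\mathcal G^\dagger(a)-\mathcal G(a)\|_{\mathcal U}\in[0,\infty].$$
We write $E_{i,N}$ for the infimum over operators with at most $N$ channels.

## 4. Approximation Theory

Subsection 4.1 contains the main theorem. Subsection 4.2 gives rates in the number of channels, and subsection 4.3 compares neural operators with all sampling models.

### 4.1 Approximation Theorems

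The upper bounds rest on an explicit coupling between inputs with nearby histograms. Transporting a reference output along this coupling gives a function of $x$, $a(x)$ and finitely many integrals of the input. One hidden layer can approximate such a function. For the lower bounds, we show that every neural operator has zero oscillation.

**Theorem 3.** *Let $K\subset L^1(D;\mathbb R^k)$ be bounded and let $\mathcal G^\dagger:K\to\mathcal U$ be any map. Then*
$$\tfrac12\,\omega_i(\mathcal G^\dagger)\le E_i(\mathcal G^\dagger)\le\omega_i(\mathcal G^\dagger) \tag{2}$$
*in each of the following cases.*

*(a) $i=0$.*

*(b) $i=1$, $\sigma_1$ is Lipschitz, and $K$ is uniformly integrable.*

*(c) $i=2$, $\sigma_1$ is Lipschitz, and $\{|a|^q:a\in K\}$ is uniformly integrable.*

*(d) $i=2$, $\sigma_1=\mathrm{ReLU}$, and $K$ is uniformly integrable, provided $\omega_2(\mathcal G^\dagger)$ is replaced by $\inf_\rho\omega_2(\mathcal G^\dagger-\rho)$. Here $\rho$ ranges over the bias-free ReLU networks $\mathbb R^k\to\mathbb R$ which, acting pointwise, map $K$ into $L^q(D)$.*

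*The upper bounds remain true when only $T=2$ is allowed. In case (a) one may also require $d_1=1$.*

The proof is given in Appendix D. Every bounded subset of $L^p$ with $p>1$ is covered by (b) and (d), and by (c) when $p>q$. For $k=1$, the functions in (d) have the form $\rho(\lambda)=\alpha\lambda+\beta|\lambda|$.

The next corollary recovers the theorem for compact sets.

**Corollary 4.** *Let $K$ be weakly compact in $L^1$. Then $E_0(\mathcal G^\dagger)=0$ if and only if $\mathcal G^\dagger$ is sequentially continuous from the weak topology to the norm topology. This holds, in particular, if $K$ is compact in a Banach space $\mathcal A$ continuously embedded in $L^1$ and $\mathcal G^\dagger$ is continuous in the norm of $\mathcal A$.*

*If $\sigma_1$ is Lipschitz, the following also hold.*

*(i) If $E_0(\mathcal G^\dagger)=0$ and $\|\mathcal G^\dagger\|_{\mathcal U}\le M$ on $K$, the approximants can be chosen with $\|\mathcal G(a)\|_{\mathcal U}\le M$ for every $a\in L^1$.*

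*(ii) If $\mathcal A$ is separable, $\mu$ is a Borel probability measure on $\mathcal A$, and $1\le r<\infty$, then the bounded members of $\mathsf C_0$ are dense in $L^r_\mu(\mathcal A;\mathcal U)$.*

Kovachki et al. (2023, Theorems 11 and 13) obtain the bound $4M$ and density in $L^2_\mu$ for Hilbert spaces $\mathcal U$, and ask about Banach spaces.

### 4.2 Channel Complexity

Let $\mathcal W(a)$ be the Wasserstein distance from the distribution of the values of $a$ to the uniform distribution on $[0,1]^k$:
$$\mathcal W(a)=\sup\Big\{\int_Dg(a(x))\,dx-\int_{[0,1]^k}g(\lambda)\,d\lambda:\ \mathrm{Lip}(g)\le1\Big\}.$$

**Theorem 5.** *Let $\sigma_1$ be Lipschitz, $i\in\{1,2\}$ and $N\ge5$.*

*(a) If the functions in $K$ take values in $[0,1]^k$, then every $\mathcal G^\dagger$ satisfies*
$$E_{i,N}(\mathcal G^\dagger)\le\omega_i\big(\mathcal G^\dagger;20N^{-1/k}\big).$$

*(b) Let $K$ consist of all measurable maps $D\to[0,1]^k$, and let $\mathcal U=L^q(D)$. Let $\Omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\Omega(0)=0$. Let $\mathcal G^\dagger(a)$ be the constant function $\Omega(\mathcal W(a))$. Then $\omega_i(\mathcal G^\dagger;h)\le\Omega(h)$ for all $h>0$, and*
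$$E_{i,N}(\mathcal G^\dagger)\ge\frac12\,\Omega\Big(\frac{(128N)^{-1/k}}{16(k+1)}\Big).$$

The proof is given in Appendix E. For each modulus $\Omega$, a single operator thus has error of exact order $\Omega(N^{-1/k})$, with constants depending only on $k$.

The lower bound uses nothing about $\mathcal P$, $\mathcal Q$, the activations, the kernels and the biases except their continuity. It therefore applies to Fourier neural operators with any finite number of modes. Adding modes cannot compensate for a lack of channels.

### 4.3 Discretization Invariance

A *sampling model* is a bounded, uniformly continuous function $\Psi:(\bar D\times\mathbb R^k)^{L+1}\to\mathbb R$, for some $L\in\mathbb N$. With $X_1,\dots,X_L$ independent and uniform on $D$, its output is
$$\Psi[a](x)=\Psi\big((x,a(x)),(X_1,a(X_1)),\dots,(X_L,a(X_L))\big).$$
When $K$ is bounded in $L^\infty$, any continuous $\Psi$ can be modified outside a compact set to meet this definition. Transformers applied to random point clouds are an example.

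**Theorem 6.** *Under the hypotheses of Theorem 3(c),*
$$E_2(\mathcal G^\dagger)=\inf_{L,\Psi}\ \sup_{a\in K}\ \mathbb E\,\|\mathcal G^\dagger(a)-\Psi[a]\|_{L^q(D)} .$$

The proof is given in Appendix F.

## 5. Test Problem: Darcy Flow

Let $D=(0,1)^d$, $K=\{a:3\le a\le12\}$ and $\mathcal U=L^2(D)$. Let $\mathcal S(a)=u\in H_0^1(D)$ solve
$$-\nabla\cdot(a\nabla u)=1,$$
and let $w$ be the solution for $a\equiv1$. The benchmark in Section 6.2 of Kovachki et al. (2023) has $d=2$ and coefficients with values in $\{3,12\}$.

**Proposition 7.** *Let $\sigma_1$ be Lipschitz.*

*(a) If $d=1$, then $E_1(\mathcal S)=0<E_0(\mathcal S)$.*

*(b) If $d=1$ and $\mathcal S'(a)=du/dx$, then $E_2(\mathcal S')=0<E_1(\mathcal S')$.*

*(c) If $d=2$, then $E_2(\mathcal S)\ge\frac9{728}\|w\|_{L^2}$. Moreover, every $\mathcal G\in\mathsf C_2$ satisfies*
$$\sup_{a:D\to\{3,12\}}\frac{\|\mathcal S(a)-\mathcal G(a)\|_{L^2}}{\|\mathcal S(a)\|_{L^2}}\ge\frac{27}{365}>0.07 .$$

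The proof is given in Appendix G. Parts (a) and (b) show that the three uniform closures are distinct. Part (c) concerns the worst case. By Corollary 4(ii), the mean error under any fixed input distribution can still be made arbitrarily small.

## 6. Literature Review

**Weak Topologies.** Approximation of weakly uniformly continuous maps on bounded sets is classical for polynomials (Aron and Prolla, 1980). Cuchiero, Schmocker and Teichmann (2023) treat networks on weighted spaces, including dual spaces with the weak-$*$ topology. Theorem 3(a) is close to these results, and its single channel follows the idea of Guss and Salakhutdinov (2019). Our main contribution is the treatment of the local terms.

**Networks on Measures.** Universality for continuous maps of measures is known for pooling architectures (de Bie, Peyré and Cuturi, 2019; Yao, Levin and Díaz, 2026) and for transformers (Furuya, de Hoop and Peyré, 2025). The implication $\omega_1=0\Rightarrow E_1=0$ is of this type. Furuya et al. (2026) obtain operator universality for transformers through graph measures. Mis et al. (2026) give a representation theorem under a Hölder stability condition formulated with graph measures.

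To our knowledge, the following are new: the two-sided estimate for arbitrary $L^q$-valued targets and the full architecture (1), the sharp channel rate, the identity in Theorem 6, and the Darcy obstruction. On compact sets of discontinuous coefficients, positive results for elliptic problems are given by Bhattacharya et al. (2024).

**Complexity.** Lanthaler, Li and Stuart (2023) study the trade-off between channels and modes numerically. Wagstaff et al. (2022) prove that a single sum-pooling step needs a large latent dimension. Theorem 5(b) allows any depth and lets the pooled features vary with $x$, so that even one channel carries infinitely many numbers. We count channels rather than parameters, so our rate is consistent with the exponential parameter bounds of Lanthaler and Stuart (2023).

**Methods of Proof.** Comparing functions along a coupling comes from the $TL^p$ metric of García Trillos and Slepčev (2016). The relation between oscillation and distance to the continuous functions is classical (Benyamini and Lindenstrauss, 2000, Chapter 1). Counting sign patterns goes back to Warren (1968). We pass values through a neuron as in Kidger and Lyons (2020). Theorem 6 is modeled on the equivalence of continuity and testability for graph parameters (Borgs et al., 2008).

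## 7. Conclusions

On bounded input sets, the accuracy of neural operators is determined by how the target responds to small-scale rearrangement of its input. Local terms let the model see the local distribution of input values, and the number of channels sets the resolution at which it does so. The geometry of a fine microstructure remains invisible.

### 7.1 Future Directions

For architectures with local terms, we have not treated bounded subsets of $L^1$ that fail to be uniformly integrable. For $\mathsf C_2$ we have treated only $L^q$ outputs. It would also be of interest to find the uniform closure when singular integral layers are allowed, since these do detect the direction of oscillations.

## Appendix A.

This appendix contains two facts about networks. The first provides globally bounded approximants. The second stores a wide hidden layer in one channel.

**Lemma 8.** *Let $\sigma_1$ be Lipschitz. Let $g:\mathbb R^n\to\mathbb R^{n'}$ be bounded and continuous, $Z\subset\mathbb R^n$ compact, and $\epsilon>0$. There is a $\sigma_1$-network $\tilde g$ with $|\tilde g-g|\le\epsilon$ on $Z$ and $\sup|\tilde g|\le\sup|g|+\epsilon$.*

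*Proof.* For some $s$, the function $\tilde\sigma=\sigma_1(\cdot+s)-\sigma_1$ is nonconstant. Otherwise $\sigma_1-\sigma_1(0)$ would be additive and continuous, hence linear. Since $\tilde\sigma$ is also bounded, it is not a polynomial.

Hence a one-hidden-layer $\tilde\sigma$-network $\beta$ approximates the identity on $Z$ so well that $|g\circ\beta-g|\le\epsilon/2$ there. The map $\beta$ is a bounded $\sigma_1$-network. Choose a $\sigma_1$-network $g_1$ within $\epsilon/2$ of $g$ on the closure of the range of $\beta$, and put $\tilde g=g_1\circ\beta$. ∎

**Lemma 9.** *Let $B\subset L^1(D;\mathbb R^n)$ be bounded, and let $F(v)=\int_Dfv$ with $f\in C(\bar D;\mathbb R^{J\times n})$. Let $c\in C(\mathbb R^J;\mathcal U^{n'})$ and $\epsilon>0$. There are $\sigma_2$-networks $\kappa_0,b_0$, with values in $\mathbb R^{1\times n}$ and $\mathbb R$, and a $\sigma_3$-network $\kappa_1$ such that*
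$$\sup_{v\in B}\Big\|c(F(v))-\int_D\kappa_1(\cdot,y)\,\sigma_1\Big(\int_D\kappa_0(y,s)v(s)\,ds+b_0(y)\Big)dy\Big\|_{\mathcal U^{n'}}\le\epsilon .$$

*Proof.* On the compact set $\overline{F(B)}$, a partition of unity approximates $c$ by a finite sum of continuous scalar functions times elements of $\mathcal U^{n'}$. These elements may be taken smooth on $\mathbb R^{d'}$. Approximating the scalar functions by networks gives a finite sum
$$\tilde c(z)=\sum_l\sigma_1(w_l\cdot z+\beta_l)\,u_l$$
within $\epsilon/2$ of $c$ on this set, with each $u_l$ smooth.

Choose disjoint closed balls $B_l\subset D$ and smooth probability densities $p_l$ supported in them. Choose smooth functions $w,b_0$ equal to $w_l,\beta_l$ on $B_l$. With
$$\kappa_0(y,s)=w(y)^{\mathsf T}f(s),\qquad\kappa_1(x,y)=\sum_lu_l(x)p_l(y),$$
the integral in the statement equals $\tilde c(F(v))$.

Now replace $\kappa_0$ and $b_0$ by uniformly close networks. Replace $\kappa_1$ by a network that is uniformly close together with its derivatives up to order $m$. Since $B$ is bounded, the arguments of $\sigma_1$ stay in a compact interval and change by a uniformly small amount. The output therefore changes by at most $\epsilon/2$ if the approximations are fine enough. ∎

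## Appendix B.

This appendix constructs the approximants for $\mathsf C_1$ and $\mathsf C_2$.

Fix $h,\delta>0$. Let $\Lambda\subset\mathbb R^k$ be a compact set such that, for all $a\in K$, the set $\{x:a(x)\notin\Lambda\}$ has measure at most $\delta/3$. Such a set exists by Markov's inequality. Let $O_1,\dots,O_n$ be open sets of diameter at most $h$ that cover $\Lambda$.

Put $e_j=\min\{1,\mathrm{dist}(\cdot,\Lambda\setminus O_j)\}$ and $\psi_j=e_j/\sum_le_l$. The denominator is positive everywhere and equals $n$ outside a compact set. Thus $\psi=(\psi_1,\dots,\psi_n)$ is a Lipschitz partition of unity on $\mathbb R^k$, and $\psi_j=0$ on $\Lambda\setminus O_j$.

Let $(\chi_i)$ be a finite continuous partition of unity on $\bar D$ with supports of diameter at most $\delta$. For $\alpha=(i,j)$ define
$$\varphi^a_\alpha(x)=\chi_i(x)\psi_j(a(x)),\qquad\Phi(a)=\Big(\int_D\varphi^a_\alpha\,dx\Big)_\alpha .$$
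Let $J$ be the number of indices $\alpha$. The histogram $\Phi(a)$ lies in the probability simplex $\Delta\subset\mathbb R^J$. Set
$$\eta=\frac{\delta}{3J},\qquad V(a')=\{z\in\Delta:|z-\Phi(a')|<\eta\}.$$

**Lemma 10.** *Let $a'\in K$. There are probability densities $g_\alpha(z,\cdot)$ on $D$, depending continuously in $L^\infty(D)$ on $z\in V(a')$, with the following property. If $a\in K$ and $\Phi(a)\in V(a')$, then*
$$p(x,y)=\sum_\alpha\varphi^a_\alpha(x)\,g_\alpha(\Phi(a),y)$$
*is the density of a coupling $\pi$, and $(a,a',\pi)$ is $(h,\delta)$-close.*

*Proof.* Write $z'=\Phi(a')$. For $z\in V(a')$ put $t_\alpha=z_\alpha/(z'_\alpha+\eta)\in[0,1)$, and define
$$r=\eta\sum_\alpha t_\alpha,\qquad\beta(y)=\frac1r\sum_\alpha(1-t_\alpha)\varphi^{a'}_\alpha(y),\qquad g_\alpha(z,y)=\frac{\varphi_\alpha^{a'}(y)+\eta\beta(y)}{z'_\alpha+\eta}.$$
Then $0<r\le J\eta=\delta/3$, and all these quantities are continuous in $z$. Since $\sum_\alpha t_\alpha(z'_\alpha+\eta)=1$, we have $\sum_\alpha(1-t_\alpha)z'_\alpha=r$. Hence $\beta$ is a probability density, and so is each $g_\alpha$.

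Take $z=\Phi(a)$. Then $\int p\,dy=\sum_\alpha\varphi_\alpha^a(x)=1$, and
$$\int p\,dx=\sum_\alpha z_\alpha g_\alpha(z,y)=\sum_\alpha t_\alpha\varphi_\alpha^{a'}(y)+r\beta(y)=1 .$$
So $\pi$ is a coupling.

The part of $p$ containing $\beta$ has total mass $r$. Therefore, outside a set of $\pi$-measure at most $\delta/3$, some $\alpha$ satisfies $\varphi^a_\alpha(x)\varphi_\alpha^{a'}(y)>0$. Outside a further set of measure at most $2\delta/3$, both $a(x)$ and $a'(y)$ lie in $\Lambda$. At the remaining points, $|x-y|\le\delta$ and the two values lie in the same $O_j$. ∎

The next lemma reduces an arbitrary target to a function of the histogram.

**Lemma 11.** *There is $c\in C(\mathbb R^J;\mathcal U)$ such that*
$$\sup_{a\in K}\|\mathcal G^\dagger(a)-c(\Phi(a))\|_{\mathcal U}\le\omega_1(\mathcal G^\dagger;h,\delta). \tag{3}$$
*If $\mathcal U=L^q(D)$, there are $c_\alpha\in C(\mathbb R^J)$ such that*
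$$\sup_{a\in K}\Big\|\mathcal G^\dagger(a)-\sum_\alpha c_\alpha(\Phi(a))\varphi_\alpha^a\Big\|_{L^q}\le\omega_2(\mathcal G^\dagger;h,\delta). \tag{4}$$

*Proof.* The compact set $Z=\overline{\Phi(K)}$ is covered by finitely many sets $V(a_l)$ with $a_l\in K$. Let $(\theta_l)$ be a continuous partition of unity on $Z$ with $\operatorname{supp}\theta_l\subset V(a_l)$. Extend each $\theta_l$ continuously to $\mathbb R^J$. By Lemma 10 and convexity, $c=\sum_l\theta_l\,\mathcal G^\dagger(a_l)$ satisfies (3).

For (4), let $g^l_\alpha$ be the densities associated with $a_l$. On $Z$ define
$$c_\alpha(z)=\sum_l\theta_l(z)\int_Dg^l_\alpha(z,y)\,\mathcal G^\dagger(a_l)(y)\,dy,$$
where terms with $\theta_l(z)=0$ are omitted. These functions are continuous on $Z$, and we extend them continuously to $\mathbb R^J$.

Fix $a\in K$. For each $l$ with $\theta_l(\Phi(a))>0$, let $p_l$ be the density of the coupling $\pi_l$ between $a$ and $a_l$ from Lemma 10. The sum in (4) is a convex combination of the functions
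$$\bar u_l(x)=\int_Dp_l(x,y)\,\mathcal G^\dagger(a_l)(y)\,dy.$$
Each $p_l(x,\cdot)$ is a probability density, so Jensen's inequality gives
$$\|\mathcal G^\dagger(a)-\bar u_l\|_{L^q}^q\le\int|\mathcal G^\dagger(a)(x)-\mathcal G^\dagger(a_l)(y)|^q\,d\pi_l\le\omega_2(\mathcal G^\dagger;h,\delta)^q .$$
This proves (4). ∎

We now realize these approximants. The channel count depends on $n$ but not on the spatial partition.

**Lemma 12.** *Let $\sigma_1$ be Lipschitz, $i\in\{1,2\}$ and $\epsilon>0$. Some $\mathcal G\in\mathsf C_i$ with $T=2$ and at most $4n+1$ channels has uniform error at most $\omega_i(\mathcal G^\dagger;h,\delta)+\epsilon$ on $K$.*

*Proof.* Let $B$ be the set of measurable $v:D\to\mathbb R^n$ with $|v|\le2$. Let $F(v)=(\int_D\chi_lv_j)_{l,j}$, so that $\Phi(a)=F(\psi(a))$.

Given $\gamma\in(0,1)$, choose $R$ such that $\{|a|>R\}$ has measure at most $\gamma$ for all $a\in K$. Lemma 8 gives a network $\mathcal P$ with $|\mathcal P|\le2$ everywhere and $|\mathcal P-\psi|\le\gamma$ on $[-R,R]^k$. Then $v_0=\mathcal P(a)\in B$, and for $1\le r<\infty$,
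$$\sup_{a\in K}\|v_0-\psi(a)\|_{L^r}\le\gamma+3\gamma^{1/r}. \tag{5}$$

*Case $i=1$.* The map $c\circ F$ is uniformly continuous on $B$ in the $L^1$ metric. Take $\gamma$ small and apply (3), (5) and Lemma 9. The resulting operator has $n+2$ channels.

*Case $i=2$.* Define $C:\mathbb R^J\to C(\bar D)^n$ and $H:B\to L^q(D)$ by
$$C_j(z)=\sum_lc_{(l,j)}(z)\chi_l,\qquad H(v)=\sum_{j=1}^nv_j\,C_j(F(v)).$$
The approximant in (4) is $H(\psi(a))$, and $H$ is uniformly continuous on $B$ in the $L^q$ metric. By (5), it suffices to approximate $H(v_0)$ uniformly over $v_0\in B$.

Apply Lemma 9 to $C$, with output space $C(\bar D)^n$. This uses one hidden channel and produces $n$ channels of $v_2$ that are uniformly close to $C(F(v_0))$.

Since $\sigma_1$ is Lipschitz and nonconstant, it has a nonzero derivative at some point $t_0$. Using $W_0$, add the $n$ hidden channels $\sigma_1(t_0+sv_{0,j})$. Using $W_1$ and $\tau_1=\mathrm{id}$, add to $v_2$ the $n$ channels
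$$\frac{\sigma_1(t_0+sv_{0,j})-\sigma_1(t_0)}{s\,\sigma_1'(t_0)}.$$
They converge uniformly to $v_{0,j}$ as $s\to0$.

Finally, let $\mathcal Q$ approximate the inner product $\mathbb R^n\times\mathbb R^n\to\mathbb R$ on a sufficiently large compact set. The channel count is $n+(n+1)+2n$. ∎

## Appendix C.

This appendix shows that neural operators have no oscillation. Only continuity of the kernels and biases is used, together with continuity of $y\mapsto\kappa_{T-1}(\cdot,y)$ into $\mathcal U$.

**Lemma 13.** *In cases (a), (b) and (c) of Theorem 3, every $\mathcal G\in\mathsf C_i$ has $\omega_i(\mathcal G)=0$.*

*Proof.* Let $i=0$, and let $(f_j)$ be dense in $C(\bar D;\mathbb R^k)$. If $\omega_0(\mathcal G)>0$, there are $a_n,a_n'\in K$ such that
$$\int_Df_j\cdot(a_n-a'_n)\,dx\to0\ \text{ for all }j,\qquad\inf_n\|\mathcal G(a_n)-\mathcal G(a_n')\|_{\mathcal U}>0. \tag{6}$$
A continuous Banach-valued function on $\bar D$ is a uniform limit of finite sums of continuous scalar functions times fixed vectors. As $K$ is bounded, it follows that
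$$\int_D\kappa_0(\cdot,y)(a_n-a'_n)(y)\,dy\to0$$
in $C(\bar D)$, or in $\mathcal U$ if $T=1$. Every later layer is bounded and uniformly continuous on bounded sets of continuous functions. This contradicts (6).

Now let $i\in\{1,2\}$. Put $r=1$ if $i=1$ and $r=q$ if $i=2$. Let $(a_n,a'_n,\pi_n)$ be any sequence of $(1/n,1/n)$-close triples. It suffices to show that the output discrepancy in Definition 2 tends to zero along this sequence.

Call two sequences $(v_n),(v_n')$ *$r$-matched* if the functions $|v_n|^r,|v'_n|^r$ are uniformly integrable and $v_n(x)-v_n'(y)\to0$ in $\pi_n$-probability. Since the marginals of $\pi_n$ are fixed, this implies
$$\int|v_n(x)-v_n'(y)|^r\,d\pi_n\to0. \tag{7}$$
The inputs are $r$-matched. The property is preserved by sums and by pointwise Lipschitz maps.

Let $g$ be a continuous Banach-valued function on $\bar D$. For scalar matched sequences,
$$\int_Dg\,(v_n-v'_n)=\int g(x)\big(v_n(x)-v'_n(y)\big)\,d\pi_n+\int\big(g(x)-g(y)\big)v'_n(y)\,d\pi_n\longrightarrow0. \tag{8}$$
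The first term tends to zero by (7). For the second, use uniform continuity of $g$ on $\{|x-y|\le1/n\}$. On the complement, which has measure at most $1/n$, use uniform integrability.

Apply (8) entrywise with $g(y)=\kappa_t(\cdot,y)\in C(\bar D)$. The functions
$$\int_D\kappa_t(\cdot,y)v_n(y)\,dy+b_t\qquad\text{and}\qquad\int_D\kappa_t(\cdot,y)v'_n(y)\,dy+b_t$$
are uniformly bounded and equicontinuous, and their difference tends to zero uniformly. They are therefore $r$-matched. Hence $\mathcal P$, $\mathcal Q$ and every layer (1) on $D$ preserve the property.

For $i=2$ the conclusion follows from (7). For $i=1$, apply (8) to the last layer with $g(y)=\kappa_{T-1}(\cdot,y)$, whose entries lie in $\mathcal U$. ∎

## Appendix D.

*Proof of Theorem 3.* **Lower bounds in (a)–(c).** The triangle inequality gives
$$\omega_i(\mathcal G^\dagger)\le2\sup_{a\in K}\|\mathcal G^\dagger(a)-\mathcal G(a)\|_{\mathcal U}+\omega_i(\mathcal G). \tag{9}$$
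For $i=2$ this uses that both marginals of a coupling are Lebesgue measure. Now apply Lemma 13.

**Upper bounds in (a)–(c).** For $i=1,2$, use Lemma 12 and take the infimum over $h,\delta,\epsilon$. This requires only that $K$ be bounded in $L^1$.

For $i=0$, fix $F$ and $\delta$ as in Definition 2. Cover $\overline{F(K)}$ by finitely many open balls of radius $\delta$ centered at points $F(a_l)$, $a_l\in K$. Take continuous $\theta_l\ge0$ supported in these balls, with sum at most one everywhere and equal to one on $\overline{F(K)}$. Put
$$c=\sum_l\theta_l\,\mathcal G^\dagger(a_l). \tag{10}$$
By convexity, $\sup_K\|\mathcal G^\dagger-c\circ F\|_{\mathcal U}$ is at most the supremum in Definition 2 for this $F$ and $\delta$. Apply Lemma 9 with $B=K$, and take the infimum over $F$ and $\delta$.

**Case (d).** The identity $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$ allows $\rho(a)$ to be computed in $\mathcal P$, carried through the layers in extra channels, and added in $\mathcal Q$. This does not change $T$. Hence
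$$E_2(\mathcal G^\dagger)\le E_2(\mathcal G^\dagger-\rho)\le\omega_2(\mathcal G^\dagger-\rho).$$

Conversely, let $\mathcal G\in\mathsf C_2$ have finite error. Delete all its integral terms and all its biases, including those in $\mathcal P$ and $\mathcal Q$. What remains is a bias-free ReLU network $\rho$ acting pointwise.

The states $v_t$ are bounded in $L^1$ uniformly over $K$, so the deleted terms are uniformly bounded. Since ReLU is Lipschitz, induction over the layers gives
$$\sup_{a\in K}\|\mathcal G(a)-\rho(a)\|_{L^\infty}<\infty.$$
In particular $\rho$ maps $K$ into $L^q$.

By the proof of Lemma 13, the outputs of $\mathcal G-\rho$ along $(1/n,1/n)$-close triples are $1$-matched. Being uniformly bounded, they are also $q$-matched. Thus $\omega_2(\mathcal G-\rho)=0$. Apply (9) to $\mathcal G^\dagger-\rho$ and $\mathcal G-\rho$. ∎

*Proof of Corollary 4.* If $\omega_0(\mathcal G^\dagger)=0$, sequential weak-to-norm continuity follows from Definition 2.

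If $\omega_0(\mathcal G^\dagger)>0$, choose sequences as in (6) for $\mathcal G^\dagger$. By the Eberlein–Šmulian theorem, both converge weakly in $K$ along a subsequence. By (6) their limits agree, so $\mathcal G^\dagger$ is not sequentially weak-to-norm continuous. The equivalence now follows from Theorem 3(a). On a compact subset of $\mathcal A$, the norm topology of $\mathcal A$ coincides with the weak topology of $L^1$, which gives the particular case.

(i) We may assume $M>0$. Choose $F$ and $c$ as in (10), with $c\circ F$ close to $\mathcal G^\dagger$. Then $c$ is uniformly continuous and $\|c\|_{\mathcal U}\le M$ everywhere. Approximate the integrand $f$ of $F$ by a $\sigma_2$-network, obtaining $\tilde F$. By Lemma 8, take a bounded $\sigma_1$-network $\beta$ close to the identity on $\overline{\tilde F(K)}$.

Layers with constant kernels and biases act on constant functions as ordinary network layers. So layers without local terms can produce the constant function $\beta(\tilde F(a))$. These functions form a bounded set as $a$ ranges over all of $L^1$. Lemma 9, with $f$ the identity matrix, now gives $\mathcal G\in\mathsf C_0$ with
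$$\|\mathcal G(a)-c(\beta(\tilde F(a)))\|_{\mathcal U}\le\epsilon\qquad\text{for all }a\in L^1.$$
Multiply the last kernel by $M/(M+\epsilon)$.

(ii) By truncation, we may assume that the target is bounded by some $M$. Lusin's theorem gives a compact $K\subset\mathcal A$ on which it is continuous, with $\mu(\mathcal A\setminus K)\le\epsilon$. By (i), some bounded $\mathcal G\in\mathsf C_0$ satisfies
$$\|\mathcal G^\dagger-\mathcal G\|^r_{L^r_\mu}\le\epsilon^r+(2M)^r\epsilon. \qquad∎$$

*Remark.* The class $\mathsf{NO}_3$ of Kovachki et al. (2023) prescribes two consecutive integral layers on each side of the activation. The operator of Lemma 9 takes this form after inserting two approximate identities. For these, use network approximations of the kernel $\sum_l\chi_l(x)\chi_l(y)/\int_D\chi_l$, where $(\chi_l)$ is a fine partition of unity by nonzero functions. Integration against this kernel approximates any fixed continuous Banach-valued function on $\bar D$ uniformly, so the added error is arbitrarily small.

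## Appendix E.

*Proof of Theorem 5.* Throughout, $\Lambda=[0,1]^k$.

(a) Let $\ell=\lfloor(N/5)^{1/k}\rfloor$ and $n=\ell^k$, so that $4n+1\le N$. The cube $\Lambda$ is covered by $n$ open cubes of diameter
$$2/\ell\le4(5/N)^{1/k}\le20N^{-1/k}.$$
Apply Lemma 12 with $h=20N^{-1/k}$, and let $\delta,\epsilon\to0$.

(b) For an $(h,\delta)$-close triple,
$$|\mathcal W(a)-\mathcal W(a')|\le\int|a(x)-a'(y)|\,d\pi\le h+\delta.$$
The modulus $\Omega$ is subadditive and the outputs are constant functions. Hence $\omega_i(\mathcal G^\dagger;h)\le\Omega(h)$.

Since $\mathsf C_1\subset\mathsf C_2$, it remains to bound from below the uniform error $e$ of an arbitrary $\mathcal G\in\mathsf C_2$ with at most $N$ channels.

**Step 1: perturbations that $\mathcal G$ cannot see.** Define continuous functions on $\bar D\times\Lambda$ by $f_0(x,\lambda)=\mathcal P(\lambda)$ and
$$f_{t+1}(x,\lambda)=\tau_t\Big(W_tf_t(x,\lambda)+\int_D\kappa_t(x,y)\int_\Lambda f_t(y,\lambda')\,d\lambda'\,dy+b_t(x)\Big).$$
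Let $\mathcal F$ consist of the constant $1$, the function $\mathcal Q(f_T)$, and the components of $f_0,\dots,f_{T-1}$. Since $d_T\ge1$, it has at most $N+1$ members. Put
$$Y_x=\operatorname{span}\{f(x,\cdot):f\in\mathcal F\}\subset L^1(\Lambda).$$
Call $\xi\in L^\infty(D\times\Lambda)$ *invisible* if $|\xi|\le1$ and $\int_\Lambda f(x,\lambda)\xi(x,\lambda)\,d\lambda=0$ for all $f\in\mathcal F$ and almost every $x$.

For invisible $\xi$ there are $a_n\in K$ with
$$\int_D\phi(x,a_n(x))\,dx\to\iint\phi\,(1+\xi)\,d\lambda\,dx\qquad\text{for all }\phi\in C(\bar D\times\Lambda). \tag{11}$$
To construct them, partition $D$ and $\Lambda$ into finitely many cells $A$ and $B$ of diameter at most $1/n$. Split each $A$ into pieces of measures $\iint_{A\times B}(1+\xi)$, which is possible because $1\in\mathcal F$. On the piece indexed by $B$, let $a_n$ take a value in $B$.

Let $v_t^n$ be the states of $\mathcal G$ at the input $a_n$. We claim that $v_t^n(x)-f_t(x,a_n(x))\to0$ uniformly in $x$. This is clear for $t=0$. If it holds for $t$, then (11) and invisibility give
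$$\int_D\kappa_t(x,y)v_t^n(y)\,dy\to\int_D\kappa_t(x,y)\int_\Lambda f_t(y,\lambda)\,d\lambda\,dy .$$
The convergence is uniform in $x$ by equicontinuity, and the claim follows for $t+1$. Consequently
$$\int_D\mathcal G(a_n)\,dx\to\gamma:=\iint\mathcal Q(f_T)\,d\lambda\,dx,$$
and $\gamma$ does not depend on $\xi$.

We have $|\Omega(\mathcal W(a_n))-\int_D\mathcal G(a_n)|\le e$. For $\xi=0$, (11) and the Arzelà–Ascoli theorem give $\mathcal W(a_n)\to0$, so $|\gamma|\le e$. For any invisible $\xi$ and any $1$-Lipschitz $g$ on $\Lambda$, (11) gives $\liminf\mathcal W(a_n)\ge\iint g\xi$. Whenever this integral is nonnegative, we obtain
$$\Omega\Big(\iint g(\lambda)\xi(x,\lambda)\,d\lambda\,dx\Big)\le2e. \tag{12}$$

**Step 2: a Lipschitz function far from the spaces $Y_x$ on average.** Let $\ell=\lceil(128N)^{1/k}\rceil$ and $M=\ell^k$, so that $M\ge64(N+1)$. Divide $\Lambda$ into cubes $\Lambda_1,\dots,\Lambda_M$ of side $1/\ell$. For $s\in\{\pm1\}^M$, the function
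$$g_s=\sum_js_j\,\mathrm{dist}(\cdot,\mathbb R^k\setminus\Lambda_j)$$
is $1$-Lipschitz. Moreover $\int_{\Lambda_j}g_s=s_j\vartheta$, where
$$\vartheta=\ell^{-k-1}\int_0^{1/2}(1-2t)^k\,dt=\frac1{2(k+1)\ell M}.$$

Fix $x$. For $v\in Y_x$, let $p(v)$ be the vector of signs of the numbers $\int_{\Lambda_j}v$, with $\operatorname{sign}0=1$. Each index at which $s$ and $p(v)$ differ contributes at least $\vartheta$ to the $L^1$ distance. Thus
$$\|g_s-v\|_{L^1(\Lambda)}\ge\frac\vartheta2\big(M-s\cdot p(v)\big).$$

We use two standard facts (Mohri, Rostamizadeh and Talwalkar, 2018, Chapter 3).

- The sign vectors of a subspace of $\mathbb R^M$ of dimension at most $n\le M$ form a class of VC dimension at most $n$. By Sauer's lemma there are at most $(\mathrm eM/n)^n$ of them.
- For uniformly random $s$ and $S\subset\{\pm1\}^M$, Massart's lemma gives $\mathbb E\max_{p\in S}s\cdot p\le\sqrt{2M\log\#S}$.

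Take $n=N+1\le M/64$. Since $t\log(\mathrm e/t)$ increases on $(0,1]$,
$$\mathbb E\max_{v\in Y_x}s\cdot p(v)\le M\sqrt{\frac{\log(64\mathrm e)}{32}}<\frac M2.$$
Hence $\mathbb E\,\mathrm{dist}_{L^1}(g_s,Y_x)\ge\vartheta M/4$ for every $x$. This distance is an infimum of continuous functions of $x$, so it is measurable. Integrating in $x$, we find one $s$ with
$$\int_D\mathrm{dist}_{L^1}(g_s,Y_x)\,dx\ge\frac1{8(k+1)\ell}. \tag{13}$$

**Step 3: duality.** Let $Y\subset L^1(D\times\Lambda)$ be the span of the functions $\mathbf 1_A(x)f(x,\lambda)$, with $A\subset D$ measurable and $f\in\mathcal F$. The $x$-sections of its elements lie in $Y_x$. By (13), the distance from $g_s$ to $Y$ is at least $1/(8(k+1)\ell)$.

The Hahn–Banach theorem gives $\xi$ with $|\xi|\le1$ that annihilates $Y$ and satisfies
$$\iint g_s\,\xi\ge\frac1{8(k+1)\ell}.$$
Annihilating $Y$ means that $\xi$ is invisible. Now use (12) and $\ell\le2(128N)^{1/k}$. ∎

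## Appendix F.

*Proof of Theorem 6.* Denote the right-hand side by $R$.

Given a sampling model, set $\bar{\mathcal G}(a)=\mathbb E\,\Psi[a]$. For an $(h,\delta)$-close triple $(a,a',\pi)$, draw the query pair and the $L$ sample pairs independently from $\pi$. With probability at least $1-(L+1)\delta$, the two resulting arguments of $\Psi$ differ by at most $\max\{h,\delta\}$. As $\Psi$ is bounded and uniformly continuous, Jensen's inequality gives $\omega_2(\bar{\mathcal G})=0$.

By Theorem 3(c), $\bar{\mathcal G}$ is a uniform limit of members of $\mathsf C_2$. Also
$$\|\mathcal G^\dagger(a)-\bar{\mathcal G}(a)\|_{L^q}\le\mathbb E\|\mathcal G^\dagger(a)-\Psi[a]\|_{L^q}.$$
Hence $E_2\le R$.

Conversely, let $\mathcal G\in\mathsf C_2$ and $\epsilon>0$. By Lemmas 13 and 11, $\mathcal G$ is uniformly within $\epsilon$ of a map $a\mapsto\sum_\alpha c_\alpha(\Phi(a))\varphi^a_\alpha$. Replace $\Phi(a)$ by the empirical histogram
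$$\hat\Phi=\Big(\frac1L\sum_{l=1}^L\varphi_\alpha^a(X_l)\Big)_\alpha\in\Delta.$$
The result is a sampling model, because $\psi$ is Lipschitz and the $c_\alpha$ are uniformly continuous on $\Delta$. Each coordinate of $\hat\Phi-\Phi(a)$ has mean zero and variance at most $1/L$. The expected change in the output therefore tends to zero as $L\to\infty$, uniformly in $a$. Hence $R\le E_2$. ∎

## Appendix G.

*Proof of Proposition 7.* For $d=1$,
$$\mathcal S'(a)(x)=\frac{c(a)-x}{a(x)},\qquad c(a)=\frac{\int_0^1y/a(y)\,dy}{\int_0^11/a(y)\,dy},\qquad\mathcal S(a)(x)=\int_0^x\mathcal S'(a)(y)\,dy.$$
Let $(a_n,a_n',\pi_n)$ be $(1/n,1/n)$-close. By (8) and boundedness, $1/a_n-1/a_n'\to0$ weak-$*$ in $L^\infty$. Thus $c(a_n)-c(a'_n)\to0$, and $\mathcal S(a_n)-\mathcal S(a'_n)\to0$ pointwise and boundedly. The sequences $\mathcal S'(a_n)$ and $\mathcal S'(a'_n)$ are $2$-matched. Hence $\omega_1(\mathcal S)=\omega_2(\mathcal S')=0$.

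Next let $a_n$ alternate between $3$ and $12$ on intervals of length $1/(2n)$. Then $a_n\rightharpoonup15/2$ and $1/a_n\rightharpoonup5/24$. So $\mathcal S(a_n)\to\frac5{24}w$, while $\mathcal S(15/2)=\frac2{15}w$. Therefore $\omega_0(\mathcal S)>0$.

Swapping adjacent intervals shows that $a_n$ and $15-a_n$ are $(1/n,1/n)$-close. Since $c\to1/2$ along both sequences,
$$\|\mathcal S'(a_n)-\mathcal S'(15-a_n)\|_{L^2}\to\tfrac14\|\tfrac12-x\|_{L^2}>0.$$
Therefore $\omega_1(\mathcal S')>0$. Parts (a) and (b) now follow from Theorem 3.

For (c) we use the attainability of the Hashin–Shtrikman bounds (Hashin and Shtrikman, 1962; Allaire, 2002, Theorem 2.2.13). For the phases $3$ and $12$ in equal proportions in two dimensions, it reads as follows. There are sequences $a_n^\pm:D\to\{3,12\}$, both converging weak-$*$ to $15/2$, which $H$-converge to $\lambda^\pm I$, where
$$\lambda^-=3+\frac{1/2}{\frac19+\frac1{12}}=\frac{39}7,\qquad\lambda^+=12+\frac{1/2}{-\frac19+\frac1{48}}=\frac{84}{13}.$$
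In particular $\mathcal S(a_n^\pm)\to w/\lambda^\pm$ weakly in $H^1_0$, hence strongly in $L^2$.

Every function on $\{3,12\}$ is affine. So for any $h,\delta$, the histograms of Appendix B satisfy $\Phi(a_n^-)-\Phi(a_n^+)\to0$. By Lemma 10, after passing to a subsequence, there are couplings $\pi_n$ that make $(a_n^-,a_n^+,\pi_n)$ $(1/n,1/n)$-close.

Let $\mathcal G\in\mathsf C_2$. Lemma 13 and the reverse triangle inequality in $L^2(\pi_n)$ give
$$\|\mathcal G(a_n^-)\|_{L^2}-\|\mathcal G(a_n^+)\|_{L^2}\to0.$$
These norms are bounded, so along a further subsequence both converge to $\gamma\|w\|_{L^2}$ for some $\gamma$. Now $1/\lambda^-=196/1092$ and $1/\lambda^+=169/1092$. The uniform error is therefore at least
$$\max_\pm|\gamma-1/\lambda^\pm|\,\|w\|_{L^2}\ge\tfrac9{728}\|w\|_{L^2},$$
and the supremum of the relative error is at least
$$\max_\pm|\gamma\lambda^\pm-1|\ge\frac{196-169}{196+169}=\frac{27}{365}. \qquad∎$$
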